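\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=160mm,textheight=235mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\smallskip\noindent}
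\title{Exact Orders and Limits of Observability Costs for Analytic Families of Strongly Coupled Parabolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parabolic systems $\partial_ty=A\Delta y+Vy$, observed through $By$ on a measurable space--time set of positive measure. The matrices are independent of the space variable and analytic in time and in a parameter $\eps$. We prove that the cost of recovering a given combination of components is either infinite for all small $\eps\ne0$ or of exact order $|\eps|^{-\rho}$, and we determine the integer $\rho$. The upper bound holds outside an exponentially thin set of parameters. This set is unavoidable in general, and is empty for autonomous systems with $V=0$. Outside it, the rescaled cost converges to the cost of a limit problem for a residual family of observation sets and, in the autonomous case, for all cylinders. For constant matrices and $V=0$, we also compare the cost from both sides with one explicit algebraic quantity, uniformly in $B$ and locally uniformly in $A$.
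\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $T>0$ and a bounded connected Lipschitz domain $\Omega\subset\R^d$ which is locally star-shaped \cite[Definition~4]{AEWZ}. For a small real parameter $\eps$, consider
\begin{equation}\label{eq:system}
\begin{cases}
\partial_ty=A(\eps,t)\Delta y+V(\eps,t)y&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0\in L^2(\Omega;\R^n).
\end{cases}
\end{equation}
We observe $B(\eps,t)y$ on a measurable set $\D\subset\Omega\times(0,T)$ with $|\D|>0$, and we want to recover $L(\eps)y(T)$. The real matrices $A,V$ have size $n\times n$, while $B$ and $L$ have sizes $m\times n$ and $m'\times n$. We make the following assumption.
\begin{itemize}
\item[(A)] The matrices $A,V,B$ are real analytic near $\{0\}\times[0,T]$, and $L$ is real analytic near $0$. Neither $B$ nor $L$ vanishes identically. For every $t\in[0,T]$, the eigenvalues of $A(0,t)$ have positive real parts.
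\end{itemize}
The system is called \emph{autonomous} if $A,V,B$ do not depend on $t$. We write $|\cdot|$ for Euclidean norms and $\norm{\cdot}_2$ for norms in $L^2(\Omega)$. The Dirichlet eigenvalues of $-\Delta$ are $0<\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions $\phi_j$. The \emph{observability cost} $C_L(\eps;T,\D)\in[0,\infty]$ is the best constant in
\begin{equation}\label{eq:cost}
\norm{Ly(T)}_2\le C_L(\eps;T,\D)\int_\D|By|\,dx\,dt,
\qquad y_0\in L^2(\Omega;\R^n).
\end{equation}

Zhu \cite[Theorem~2.1]{Zhu} studied the case where $A=aI_n+\eps K$ with $a>0$, $V=0$, the matrix $K$ is constant and skew-symmetric, and the constant pair $(B,K)$ satisfies the Kalman rank condition. If $L$ is a constant row or the identity, the cost then lies between two positive multiples of $|\eps|^{-\rho}$. The exponent is the Kalman depth, the least $r$ such that the rows of $L$ are combinations of those of $B,BK,\dots,BK^r$. We ask what replaces this exponent under (A), and whether $|\eps|^\rho C_L$ has a limit.

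Both questions already arise for $\partial_tz=(a+i\eps)\Delta z$, observed through $y_1=\operatorname{Re}z$. With $w=\eps\operatorname{Im}z$, the equation reads
\[
\partial_ty_1=a\Delta y_1-\Delta w,\qquad
\partial_tw=a\Delta w+\eps^2\Delta y_1 .
\]
At $\eps=0$ this gives $y_1=u+(T-t)\Delta w$, where $u$ and $w$ solve the Dirichlet heat equation with diffusivity $a$. One is led to expect
\begin{equation}\label{eq:complex}
\lim_{\eps\to0}|\eps|\,C_{I_2}(\eps;T,\D)
=\sup_{(u,w)\ne0}\frac{\norm{w(T)}_2}{\int_\D|u+(T-t)\Delta w|\,dx\,dt},
\end{equation}
the supremum being taken over solutions with finitely many modes. We shall prove this, in particular, for cylinders $\omega\times(t_0,t_1)$ with $\omega$ measurable. Now add the term $iz$ to the right-hand side of the equation. For $\eps=1/\lambda_j$, the function $z=ie^{-a\lambda_jt}\phi_j$ is a solution whose real part vanishes. The cost is therefore infinite along a sequence tending to zero, and a general theorem has to allow for such resonances.

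For fixed coefficients, observability is governed by rank conditions on the spatial modes. This was shown by Ammar-Khodja et al.\ \cite{ABDG} for diagonalizable diffusion matrices and by Lissy and Zuazua \cite{LZ} for coercive ones. Agbo Bidi, Liard and Lissy \cite{ALL} obtained null controllability for time-dependent matrices under a uniform version of the Silverman--Meadows condition \cite{SM}. For the scalar equation, measurable observation sets were treated by Phung and Wang \cite{PW} and by Apraiz et al.\ \cite{AEWZ}. Fu et al.\ \cite{FWYZ} handled the complex heat equation. After \cite{Zhu}, Chen and Le Balc'h \cite{CL} characterized full-state observability from measurable sets for all constant $A,V,B$ with $A$ coercive. Their theorem concerns fixed matrices and does not give the size of the cost when the rank condition degenerates.

In finite dimension, Seidman \cite{Seidman} found the order and the leading constant of the cost of fast controls. \"Ozveren, Willsky and Verghese \cite{OWV} described the orders of reachability of analytically perturbed time-invariant systems through the Smith form of the Kalman matrix. Our exponent is a modal, time-dependent version of their notion. For a thermoelastic system with small coupling, see Lasiecka and Seidman \cite{LS}.

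We extend the theorem of \cite{Zhu} in three ways. First, we determine the exact order of $C_L$ for every family satisfying (A) and every $\D$, with no symmetry or rank condition. The upper bound excludes a set of parameters which is exponentially thin at $0$, and which is empty if the system is autonomous and $V=0$. The exponent can exceed $n-m$ even when $A$ is affine in $\eps$, and it can drop when the coupling varies in time.

Second, we identify the limit of $|\eps|^\rho C_L$ outside that set. This is done for a residual family of observation sets and, for autonomous systems, for all cylinders. The existence of the limit is not addressed in \cite{Zhu}, even for the complex heat equation. For an arbitrary measurable set we bound the lower and upper limits by two positive finite constants of the limit problem. We do not know whether the limit always exists.

Third, for constant matrices and $V=0$, we show that the cost is comparable to one algebraic quantity, uniformly in $B,L$ and locally uniformly in $A$. This covers degenerations with any number of parameters. It also gives their joint effect with the small-time factor $e^{C/T}$.

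Section~\ref{sec:modal} contains the main statements and the analysis of one mode. In Section~\ref{sec:measurable} we pass to measurable space--time sets. The cost estimates are proved and illustrated in Section~\ref{sec:sharp}, and Section~\ref{sec:control} translates them into statements on null controls.

\section{Observation modules and a uniform modal estimate}\label{sec:modal}

We first define the exponent and the limit problem. A function $v(t)\phi_j(x)$ solves the equation in \eqref{eq:system} exactly when
\begin{equation}\label{eq:mode}
v'=(V-\lambda_jA)v .
\end{equation}
We call $h=Bv$ the \emph{output} of $v$. Its derivatives are $h^{(k)}=B_k(\eps,t,\lambda_j)v$, where, as in \cite{SM,ALL},
\[
B_0=B,\qquad B_{k+1}=\partial_tB_k+B_k(V-\lambda A).
\]
Let $\OO$ be the ring of real convergent power series in $\eps$. Let $\M_j\subset\OO^{1\times n}$ be the $\OO$-module generated by the rows of $B_k(\cdot,T,\lambda_j)$, $k\ge0$. Define
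\begin{equation}\label{eq:rho}
\rho_j=\inf\{k\in\mathbb Z:\text{the rows of }\eps^kL\text{ belong to }\M_j\},
\qquad \rho=\sup_{j\ge1}\rho_j,
\end{equation}
with $\inf\emptyset=\infty$. Since $L\not\equiv0$, no $\rho_j$ equals $-\infty$.

Suppose that $\rho<\infty$. Let $\HH_j$ be the set of uniform limits $h=\lim_kBv^k$ on $[0,T]$, where $v^k$ solves \eqref{eq:mode} with parameter $\eps_k\ne0$ and $\eps_k\to0$. The states $v^k$ need not be bounded. Put
\begin{equation}\label{eq:R}
R_jh=\lim_{k\to\infty}\eps_k^\rho L(\eps_k)v^k(T).
\end{equation}
Lemma~\ref{lem:limit} shows that $\HH_j$ is a finite-dimensional space of analytic functions, on which $R_j$ is well defined and linear. Let $\HH$ consist of the finite sums $h=\sum h_j(t)\phi_j(x)$ with $h_j\in\HH_j$, and set $Rh=\sum(R_jh_j)\phi_j$. The \emph{limit cost} is
\begin{equation}\label{eq:Gamma}
\Gamma(\D)=\sup_{h\in\HH\setminus\{0\}}\frac{\norm{Rh}_2}{\int_\D|h|\,dx\,dt}.
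\end{equation}
The denominator is positive because $h$ is analytic in $\Omega\times(0,T)$. Finally, write $\D_t=\{x:(x,t)\in\D\}$ and $\D^\tau=\D\cap\{t>\tau\}$. The \emph{initial time} $t_0$ of $\D$ is the largest $\tau$ with $|\D^\tau|=|\D|$. Since $\Gamma(\D^\tau)$ is nondecreasing in $\tau$, we may define
\[
\Gamma^+(\D)=\lim_{\tau\downarrow t_0}\Gamma(\D^\tau).
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A)}. There are $\eps_0,\alpha,C>0$ and a set $Z\subset[-\eps_0,\eps_0]$ with
\begin{equation}\label{eq:thin}
|Z\cap(-\delta,\delta)|\le C\exp(-\delta^{-\alpha}),\qquad\delta>0,
\end{equation}
such that the following holds for every measurable $\D$ of positive measure.
\begin{itemize}
\item[\textup{(i)}] If $\rho=\infty$, then $C_L(\eps;T,\D)=\infty$ for all sufficiently small $\eps\ne0$.
\item[\textup{(ii)}] If $\rho<\infty$, then
\begin{equation}\label{eq:main}
0<\Gamma(\D)\le\liminf_{\eps\to0}|\eps|^\rho C_L(\eps;T,\D)
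\le\limsup_{\eps\to0,\ \eps\notin Z}|\eps|^\rho C_L(\eps;T,\D)
\le\Gamma^+(\D)<\infty.
\end{equation}
\item[\textup{(iii)}] Let $\rho<\infty$. We have $\Gamma^+(\D)=\Gamma(\D)$, and hence
\[
C_L(\eps;T,\D)=\bigl(\Gamma(\D)+o(1)\bigr)|\eps|^{-\rho}
\qquad(\eps\to0,\ \eps\notin Z),
\]
for each of the following classes of sets, considered modulo null sets:
\begin{itemize}
\item[\textup{(a)}] if the system is autonomous, all $\D$ whose sections $\D_t$ are nondecreasing on some interval $(t_0,t_1)$ with $t_1>t_0$;
\item[\textup{(b)}] all but countably many of the truncations $\mathcal E^\tau$ of positive measure of any given measurable set $\mathcal E\subset\Omega\times(0,T)$;
\item[\textup{(c)}] a residual family of measurable sets, for the metric $|\D\triangle\D'|$.
\end{itemize}
\end{itemize}
If the system is autonomous and $V=0$, one can take $Z=\emptyset$.
\end{theorem}

\begin{remark}
In the setting of \cite{Zhu}, the set $Z$ is empty and $\rho$ is the Kalman depth; see Corollary~\ref{cor:pencil}. Thus (ii) contains the two-sided bounds of \cite[Theorem~2.1]{Zhu}, for the same observation sets. Class (a) contains all finite unions of cylinders with measurable bases. Example~\ref{ex:rotating} shows that \eqref{eq:thin} is optimal up to the value of $\alpha$.
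\end{remark}

For constant matrices and $V=0$, no parametrization is needed. We then write $C_L(T,\D)$ for the cost. Let $\K$ be the Kalman matrix, with block rows $B,BA,\dots,BA^{n-1}$, and let $\kappa\in[0,\infty]$ be the best constant in
\begin{equation}\label{eq:kappa}
|L\xi|\le\kappa\,|\K\xi|,\qquad\xi\in\R^n .
\end{equation}
When $L=I_n$, the number $1/\kappa$ is the least singular value of $\K$.

\begin{theorem}\label{thm:uniform}
Let $\mathcal A$ be a compact set of real $n\times n$ matrices whose eigenvalues have positive real parts, and let $T_0,\sigma>0$. There are $c,C>0$, depending only on $\Omega,\mathcal A,m,T_0,\sigma$, such that
\begin{equation}\label{eq:uniform}
c\,\kappa\le C_L(T,\D)\le e^{C/T}\kappa
\end{equation}
whenever $V=0$, the matrices $A\in\mathcal A$, $B$, $L$ are constant, $0<T\le T_0$ and $|\D|\ge\sigma T$. If in addition $\D$ does not meet $\mathcal B\times(0,T)$ for a ball $\mathcal B\subset\Omega$, then $C_L(T,\D)\ge c'e^{c'/T}\kappa$, where $c'>0$ depends also on $\mathcal B$.
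\end{theorem}

The upper bounds in Theorem~\ref{thm:main} rest on the next estimate. Its exponential weight provides the compactness needed to pass to the limit. For a vector function $h$ of time, we write
\[
[h]_N(t)=\sum_{k=0}^{N-1}|h^{(k)}(t)|.
\]

\begin{theorem}\label{thm:weighted}
Assume \textup{(A)} and $\rho<\infty$. Let $\eps_0,N$ be as in Lemma~\ref{lem:minor} and $Z$ as in Lemma~\ref{lem:Z}. For every measurable $\D$ of positive measure and every $\tau\in(t_0,T)$, there are $C,c>0$ such that
\begin{equation}\label{eq:weighted}
\sup_{\tau\le t\le T}[Bv_j]_N(t)+|\eps^\rho Lv_j(T)|
\le Ce^{-c\lambda_j}\int_\D|By|\,dx\,dt,\qquad j\ge1,
\end{equation}
for all $\eps\notin Z$ with $0<|\eps|\le\eps_0$ and all solutions $y=\sum v_j\phi_j$ with finitely many modes.
\end{theorem}

The rest of this section concerns a single mode, under assumption (A). Choose $\eps_0>0$ and a bounded convex complex neighbourhood $\mathcal U$ of $[0,T]$ so that all the coefficients are holomorphic near the closure $\mathcal X$ of $\{|\eps|<2\eps_0\}\times\mathcal U$. The transition matrix $U_j(t,s)$ of \eqref{eq:mode} is holomorphic in $(\eps,t,s)$. We often omit the argument $\eps$.

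Let $Q(t)$ be the smooth positive definite solution of the Lyapunov equation $QA(0,t)+A(0,t)^\top Q=I_n$. After decreasing $\eps_0$, we have $QA+A^*Q\ge\frac12I_n$ for complex $|\eps|\le2\eps_0$ and $t\in[0,T]$. Then $(v^*Qv)'\le(C-2b\lambda_j)v^*Qv$ along \eqref{eq:mode}, for some $b>0$. Therefore
\begin{equation}\label{eq:decay}
\norm{U_j(t,s)}\le Ce^{-b\lambda_j(t-s)},
\qquad 0\le s\le t\le T,\quad\eps\in\mathbb C,\quad|\eps|\le2\eps_0 .
\end{equation}

We shall use selected derivatives of the output as coordinates.

\begin{lemma}\label{lem:minor}
There are integers $N,p,\bar\nu\ge1$ and constants $C,c_0>0$ with the following property. For each $j$ there are integers $r_j\ge1$ and $0\le\nu_j\le\bar\nu$, a function $q_j$, and matrices $P_j,S_j$ of sizes $r_j\times n$ and $n\times r_j$, holomorphic near $\mathcal X$ and real for real arguments, such that:
\begin{itemize}
\item[\textup{(1)}] the rows of $P_j$ are rows of $B_0,\dots,B_{N-1}$ at $\lambda=\lambda_j$, and $P_jS_j=\eps^{\nu_j}q_jI_{r_j}$;
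\item[\textup{(2)}] $|q_j|+\norm{S_j}\le C\lambda_j^p$ on $\mathcal X$, and $\max_{0\le s\le T}|q_j(0,s)|\ge c_0$;
\item[\textup{(3)}] the matrix $\Theta_j(t,s)=\eps^{-\nu_j}B(t)U_j(t,s)S_j(s)$ is holomorphic also at $\eps=0$, and
\begin{equation}\label{eq:factor}
\Theta_j(t,s)P_j(s)=q_j(s)B(t)U_j(t,s).
\end{equation}
\end{itemize}
For an autonomous system, $q_j,P_j,S_j$ do not depend on time. If moreover $V=0$, then, after decreasing $\eps_0$, we have $|q_j|\ge c_0/2$ on $\mathcal X$ for all $j$.
\end{lemma}

\begin{proof}
\step{Step 1. Choice of a minor.}
Stack all the $B_k$ into a matrix with $n$ columns and infinitely many rows. Its entries lie in the integral domain of polynomials in $\lambda$ with coefficients holomorphic near $\mathcal X$. Let $r\ge1$ be its rank over the field of fractions. Among the nonzero $r\times r$ minors, choose one divisible by the least power of $\eps$. Write it as $\eps^\nu q$, with $q(0,\cdot,\cdot)\not\equiv0$.

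Let $P$ be formed by the $r$ rows of this minor. Let $S$ be the adjugate of the chosen square submatrix, completed by zero rows at the indices of the unused columns. Then $PS=\eps^\nu qI_r$. Take any row $\beta$ of any $B_k$. By Cramer's rule, each entry of $\beta S$ is zero or, up to sign, an $r\times r$ minor. Also $\beta=\gamma P$ for a row $\gamma$ over the field of fractions, so that $\beta SP=\eps^\nu q\beta$. Hence
\begin{equation}\label{eq:cramer}
\eps^\nu\text{ divides }B_kS,\qquad B_kSP=\eps^\nu qB_k,\qquad k\ge0 .
\end{equation}

For some $s_0\in[0,T]$, the polynomial $q(0,s_0,\cdot)$ is nonzero. Its values at $\lambda_j$ are bounded away from zero for large $j$. For these $j$, define $q_j,P_j,S_j$ by setting $\lambda=\lambda_j$. For each of the finitely many other $j$, repeat the construction with $\lambda$ fixed at $\lambda_j$ from the start. This gives (1), (2) and \eqref{eq:cramer} for every $j$.

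In the autonomous case nothing depends on time. If also $V=0$, then $B_k=(-\lambda)^kBA^k$, so $q$ is a power of $\lambda$ times a function of $\eps$. There are then only finitely many different functions $q_j(\eps)/q_j(0)$, and the last assertion follows.

\step{Step 2. Proof of \textup{(3)}.}
The $k$th derivative in $t$ of $B(t)U_j(t,s)$ at $t=s$ is $B_k(s)$. By \eqref{eq:cramer}, for $i<\nu_j$, the holomorphic function
\[
t\longmapsto\partial_\eps^i\bigl(B(t)U_j(t,s)S_j(s)\bigr)\big|_{\eps=0}
\]
vanishes to infinite order at $t=s$, and hence identically. So $\Theta_j$ has no pole at $\eps=0$. The second relation in \eqref{eq:cramer} shows that both sides of \eqref{eq:factor} have the same Taylor series at $t=s$.
\end{proof}

Call $s\in[0,T]$ \emph{admissible} for $j$ if $q_j(0,s)\ne0$. For each $j$, only finitely many times are not admissible.

\begin{lemma}\label{lem:limit}
If $\rho=\infty$, there is $j$ such that, for every small $\eps\ne0$, equation \eqref{eq:mode} has a solution with $Bv\equiv0$ and $Lv(T)\ne0$.

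If $\rho<\infty$, fix $j$ and an admissible time $s$. There are matrices $\Phi_j(\eps,t)$ and $\Psi_j(\eps)$, analytic near $\{0\}\times[0,T]$ and near $0$, such that for small $\eps\ne0$ every solution of \eqref{eq:mode} satisfies
\begin{equation}\label{eq:normal}
Bv=\Phi_j(\eps,\cdot)w,\qquad\eps^\rho Lv(T)=\Psi_j(\eps)w,\qquad w=P_j(s)v(s),
\end{equation}
and every $w\in\R^{r_j}$ occurs. The map $w\mapsto\Phi_j(0,\cdot)w$ is a bijection of $\R^{r_j}$ onto $\HH_j$, and $R_j(\Phi_j(0,\cdot)w)=\Psi_j(0)w$. Finally, $R\ne0$.
\end{lemma}

\begin{proof}
Fix any $j$ and an admissible $s$. We drop $j$ from the notation except in $\rho_j,\M_j,\HH_j,R_j$, and we evaluate $q,P,S$ at $s$. Put $\Phi(\eps,t)=\Theta(t,s)/q$. Then $\Phi(t)P=B(t)U(t,s)$, which is the first identity in \eqref{eq:normal}. For small $\eps\ne0$, the matrix $P$ is onto because $PS=\eps^\nu qI_r$.

We have $\partial_t^k\Phi(\eps,s)=\eps^{-\nu}B_k(s)S/q$. Selecting the rows that define $P$ gives $I_r$, also at $\eps=0$ by continuity. So $w\mapsto\Phi(0,\cdot)w$ is injective. By analyticity in $t$, the rows of $\partial_t^k\Phi(0,T)$, $k\ge0$, span $\R^{1\times r}$. Hence some $r$ rows of the matrices $\partial_t^k\Phi(\eps,T)$ form a matrix invertible over $\OO$. With $\Pi=PU(s,T)$, we have $B_k(T)=\partial_t^k\Phi(\eps,T)\Pi$. It follows that
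\begin{equation}\label{eq:module}
\M_j=\OO^{1\times r}\,\Pi .
\end{equation}

Set $Y=\eps^\nu qI_n-SP$, so that $PY=0$. If $\rho_j<\infty$, then \eqref{eq:module} gives $LU(T,s)Y\equiv0$. Conversely, this identity says that
\begin{equation}\label{eq:target}
\eps^\nu q\,L=LU(T,s)S\,\Pi,
\end{equation}
and so it implies $\rho_j\le\nu\le\bar\nu$. Thus $\rho=\infty$ forces $\rho_j=\infty$ for some $j$. For that $j$, some column $\xi$ of $Y$ has $LU(T,s)\xi\ne0$ for all small $\eps\ne0$. Since $P\xi=0$, the solution $U(\cdot,s)\xi$ has zero output. This proves the first assertion.

Let $\rho<\infty$. By \eqref{eq:module}, $\eps^\rho L=\Psi\Pi$ for a matrix $\Psi$ over $\OO$, which completes \eqref{eq:normal}. As $\eps\to0$, the maps $w\mapsto\Phi(\eps,\cdot)w$ converge in norm to an injective map from $\R^r$ into $C([0,T];\R^m)$. So a sequence of outputs with $\eps_k\to0$ converges exactly when the corresponding vectors $w$ converge. This identifies $\HH_j$ and $R_j$. Finally, take $j$ with $\rho_j=\rho$. If $\Psi(0)$ were zero, then $\eps^{\rho-1}L=(\Psi/\eps)\Pi$ would contradict \eqref{eq:rho}.
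\end{proof}

The maximum principle in $\eps$ now gives bounds that are uniform through $\eps=0$.

\begin{proposition}\label{prop:modal}
There is $C>0$ such that, for $j\ge1$, $0<|\eps|\le\eps_0$, $0\le s\le t\le T$ and every solution $v$ of \eqref{eq:mode} with output $h$,
\begin{equation}\label{eq:modal1}
|q_j(\eps,s)|\,[h]_{N+1}(t)\le C\lambda_j^{p+N}e^{-b\lambda_j(t-s)}[h]_N(s).
\end{equation}
If $\rho<\infty$, then also
\begin{equation}\label{eq:modal2}
|q_j(\eps,s)|\,|\eps^\rho Lv(T)|\le C\lambda_j^p\,[h]_N(s).
\end{equation}
\end{proposition}

\begin{proof}
For $k\le N$, the matrix $\partial_t^k\Theta_j(t,s)=\eps^{-\nu_j}B_k(t)U_j(t,s)S_j(s)$ is holomorphic for $|\eps|\le2\eps_0$. On the boundary circle, \eqref{eq:decay} bounds its norm by $C\lambda_j^{p+N}e^{-b\lambda_j(t-s)}$. The same bound therefore holds in the disc. By \eqref{eq:factor},
\[
q_j(s)h^{(k)}(t)=\partial_t^k\Theta_j(t,s)P_j(s)v(s).
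\]
Since $|P_j(s)v(s)|\le[h]_N(s)$, we obtain \eqref{eq:modal1}.

Let $\rho<\infty$ and let $s$ be admissible. The matrix $\Xi=\eps^{\rho-\nu_j}LU_j(T,s)S_j(s)$ equals $q_j(s)\Psi_j$ near $\eps=0$, so it is holomorphic in the disc. As before, $\norm{\Xi}\le C\lambda_j^p$. Identity \eqref{eq:target} extends to the disc and gives $q_j(s)\eps^\rho Lv(T)=\Xi P_j(s)v(s)$. This is \eqref{eq:modal2}. The remaining times $s$ follow by continuity.
\end{proof}

\section{Interpolation for the output and weighted observability}\label{sec:measurable}

This section is devoted to Theorem~\ref{thm:weighted}. We use the heat trace bound $\sum_je^{-\delta\lambda_j}\le C\delta^{-d/2}$, its consequence $\lambda_j\ge cj^{2/d}$, and the following spectral inequality. For each $\mu>0$ there is $C=C(\Omega,\mu)$ such that
\begin{equation}\label{eq:spectral}
\norm{f}_2\le Ce^{C\sqrt\Lambda}\int_\omega|f|\,dx,
\qquad f=\sum_{\lambda_j\le\Lambda}f_j\phi_j,\quad f_j\in\R^m,
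\end{equation}
for all $\Lambda>0$ and all measurable $\omega\subset\Omega$ with $|\omega|\ge\mu$. For scalar $f$, and $\omega$ inside a ball of radius at most one whose fourfold dilation lies in $\Omega$, this is \cite[Theorems~3 and~5]{AEWZ}. The constant there depends only on $\Omega$, the radius and $|\omega|$. To obtain \eqref{eq:spectral}, cover all of $\Omega$ except a set of measure at most $\mu/2$ by finitely many such balls, and argue componentwise.

The next proposition involves only the output. Its constants depend on the time set only through its measure, which matters because our time set will vary with $\eps$. Step~2 adapts the absorption of a Taylor remainder used in \cite[Proposition~3.4]{CL}. Steps~3 and~4 are a form of the Lebeau--Robbiano and telescoping arguments of \cite{LR,Miller10,PW,AEWZ}.

\begin{proposition}\label{prop:output}
Let $N\ge1$ be an integer, $M\ge1$, and $b,\mu,\theta,T_0>0$. There are $C,c>0$, depending only on these numbers, $m$ and $\Omega$, with the following property. Let $0<\tau\le T\le T_0$, and let $E\subset(0,\tau)$ be measurable, with $|E|\ge2\theta\tau$ and $|\D_s|\ge\mu$ for $s\in E$. Let $h=\sum h_j\phi_j$ be a finite sum with $h_j\in C^N([0,T];\R^m)$ and
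\begin{equation}\label{eq:hyp}
[h_j]_{N+1}(t)\le Me^{M\sqrt{\lambda_j}-b\lambda_j(t-s)}[h_j]_N(s),
\qquad s\in E,\quad s\le t\le T .
\end{equation}
Then
\[
[h_j]_N(t)\le e^{C/\tau-c\tau\lambda_j}\int_\D|h|\,dx\,dt,
\qquad j\ge1,\quad\tau\le t\le T.
\]
\end{proposition}

\begin{proof}
\step{Step 1. A starting time.}
Let $t_*$ minimize $g(t)=|E\cap(0,t)|-\theta t$ on $[0,\tau]$. The function $g$ is $1$-Lipschitz, $g(t_*)\le0$, and $g(\tau)\ge\theta\tau$. Hence $t_*+\theta\tau\le\tau$. By minimality, $|E\cap(t_*,t_*+\delta)|\ge\theta\delta$ for $0<\delta\le\theta\tau$. For such $\delta$, put
\[
\gamma=\theta/4,\qquad F=E\cap(t_*+\gamma\delta,\,t_*+\delta/2).
\]
Then $|F|\ge\gamma\delta$.

\step{Step 2. Recovery of the derivatives of one mode.}
We claim that for each $j$ there is $s_j\in F$ with
\begin{equation}\label{eq:jet}
[h_j]_N(s_j)\le C\delta^{-N}e^{NM\sqrt{\lambda_j}}\int_F|h_j|\,dt .
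\end{equation}
Divide $(t_*,t_*+\delta)$ into equal intervals of length $\ell\le1$, to be chosen. One of them meets $F$ in measure at least $\gamma\ell$. So there is $s\in F$ for which $F'=F\cap(s,s+\ell)$ has measure at least $\gamma\ell/2$. Let $\pi$ be the Taylor polynomial of $h_j$ of degree $N-1$ at $s$. The Remez inequality for polynomials, in its $L^1$ form, gives $C_1=C_1(N,m,\gamma)\ge1$ with
\[
\ell^{N-1}[h_j]_N(s)\le\sum_{k<N}\ell^k|\pi^{(k)}(s)|\le\frac{C_1}{\ell}\int_{F'}|\pi|\,dt .
\]
By \eqref{eq:hyp}, $|h_j-\pi|\le\ell^NMe^{M\sqrt{\lambda_j}}[h_j]_N(s)$ on $F'$. Take for $\ell$ the largest number $\delta/k$, $k\in\mathbb N$, with $C_1\ell Me^{M\sqrt{\lambda_j}}\le1/2$. The remainder is then absorbed, and $[h_j]_N(s)\le2C_1\ell^{-N}\int_F|h_j|$. Since $\ell^{-1}\le C\delta^{-1}e^{M\sqrt{\lambda_j}}$, the claim follows.

\step{Step 3. An inequality between two scales.}
Put $X=\int_\D|h|$ and
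\[
W(\delta)=\sup_j\ \sup_{t_*+\delta\le t\le T}e^{b\delta\lambda_j/4}[h_j]_N(t),
\qquad0<\delta\le\theta\tau .
\]
The function $W$ is bounded, because $h$ is a finite sum. Let $c_1=b\gamma/8$ and $\Lambda>0$. For $t\in F$, the heat trace bound gives
\begin{equation}\label{eq:tail}
\sum_{\lambda_j>\Lambda}[h_j]_N(t)
\le W(\gamma\delta)\sum_{\lambda_j>\Lambda}e^{-2c_1\delta\lambda_j}
\le C\delta^{-d/2}e^{-c_1\delta\Lambda}W(\gamma\delta).
\end{equation}
Apply \eqref{eq:spectral} on $\D_t$ to the low modes of $h(t)$, and integrate over $F$. For $\lambda_j\le\Lambda$, we get
\[
\int_F|h_j|\,dt\le Ce^{C\sqrt\Lambda}\bigl(X+\delta^{-d/2}e^{-c_1\delta\Lambda}W(\gamma\delta)\bigr).
\]
Use this with \eqref{eq:jet} when $\lambda_j\le\Lambda$, and use \eqref{eq:tail} otherwise. In both cases there is $s_j\in F$ with
\[
[h_j]_N(s_j)\le e^{C/\delta+C\sqrt\Lambda}\bigl(X+e^{-c_1\delta\Lambda}W(\gamma\delta)\bigr).
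\]
If $t\ge t_*+\delta$, then $t-s_j\ge\delta/2$. Moreover, $M\sqrt{\lambda_j}-b\delta\lambda_j/4\le M^2/(b\delta)$. Thus \eqref{eq:hyp} yields, for some $C_2$,
\begin{equation}\label{eq:scales}
W(\delta)\le e^{C_2/\delta+C_2\sqrt\Lambda}\bigl(X+e^{-c_1\delta\Lambda}W(\gamma\delta)\bigr).
\end{equation}

\step{Step 4. Absorption.}
Take $\Lambda=\zeta^2/\delta^2$, and set $C_3=C_2(1+\zeta)$ and $f(\delta)=e^{-C_3/\delta}W(\delta)$. Then \eqref{eq:scales} becomes
\[
f(\delta)\le X+e^{-(c_1\zeta^2-C_3/\gamma)/\delta}f(\gamma\delta).
\]
Fix $\zeta$ so large that $c_1\zeta^2-C_3/\gamma\ge T_0\log2$. As $f$ is bounded, we conclude that $\sup f\le2X$. The choice $\delta=\theta\tau$ gives the proposition.
\end{proof}

To deduce \eqref{eq:hyp} from \eqref{eq:modal1}, we need lower bounds for $q_j$. We use Cartan's estimate in the following standard form. Let $I$ be a compact interval with a fixed connected complex neighbourhood. There are $C,c>0$ such that, if $f$ is holomorphic with $|f|\le1$ in that neighbourhood and $\max_I|f|\ge e^{-H}$ with $H\ge1$, then
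\begin{equation}\label{eq:cartan}
|\{s\in I:|f(s)|<e^{-\zeta}\}|\le Ce^{-c\zeta/H},\qquad\zeta>0 .
\end{equation}
This is the minimum modulus theorem of \cite[Lecture~11]{Levin}, applied along a finite chain of discs centred on $I$.

\begin{lemma}\label{lem:Z}
Assume \textup{(A)}. Let $Z=\bigcup_jZ_j$, where
\[
Z_j=\Bigl\{\eps\in[-\eps_0,\eps_0]:\max_{0\le s\le T}|q_j(\eps,s)|<\tfrac12c_0\exp(-\lambda_j^{1/4})\Bigr\}.
\]
Then \eqref{eq:thin} holds, and $Z=\emptyset$ if the system is autonomous and $V=0$. Moreover, the sets
\[
G(\eps,M)=\{s\in[0,T]:|q_j(\eps,s)|\ge c_0e^{-M\sqrt{\lambda_j}}\text{ for all }j\}
\]
satisfy $|[0,T]\setminus G(\eps,M)|\to0$ as $M\to\infty$, uniformly for $\eps\in[-\eps_0,\eps_0]\setminus Z$.
\end{lemma}

\begin{proof}
The assertion $Z=\emptyset$ follows from the end of Lemma~\ref{lem:minor}. In general, choose $s_j$ with $|q_j(0,s_j)|\ge c_0$. By Cauchy's estimate, $|q_j(\eps,s_j)|\ge c_0/2$ for $|\eps|\le c\lambda_j^{-p}$. So $Z_j$ meets $(-\delta,\delta)$ only if $\lambda_j\ge(c/\delta)^{1/p}$.

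Apply \eqref{eq:cartan} to $q_j(\cdot,s_j)/(C\lambda_j^p)$, with $H=C\log(2+\lambda_j)$ and $\zeta=\lambda_j^{1/4}$. This gives $|Z_j|\le C\exp(-2\lambda_j^{1/5})$. Summing over the relevant $j$, we obtain
\[
|Z\cap(-\delta,\delta)|\le C\exp\bigl(-(c/\delta)^{1/(5p)}\bigr),
\]
which implies \eqref{eq:thin} with $\alpha=1/(6p)$.

For $\eps\notin Z$, apply \eqref{eq:cartan} to $q_j(\eps,\cdot)/(C\lambda_j^p)$, with $H=C\lambda_j^{1/4}$ and $\zeta=M\sqrt{\lambda_j}$. Then
\[
|[0,T]\setminus G(\eps,M)|\le C\sum_j\exp(-cM\lambda_j^{1/4}),
\]
and the right-hand side tends to zero as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Since $\tau>t_0$, Fubini's theorem gives $\mu>0$ and a set $E_0\subset(0,\tau)$ of positive measure on which $|\D_s|\ge\mu$. Fix $M$ such that
\[
|[0,T]\setminus G(\eps,M)|<\min\{|E_0|/2,\ T-\tau\}
\]
for all $\eps\in[-\eps_0,\eps_0]\setminus Z$. The set $E=E_0\cap G(\eps,M)$ has measure at least $|E_0|/2$. By \eqref{eq:modal1}, the outputs $h_j=Bv_j$ satisfy \eqref{eq:hyp}, with a larger constant independent of $\eps$. Proposition~\ref{prop:output} bounds the first term in \eqref{eq:weighted}.

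For the second term, take $s\in G(\eps,M)\cap[\tau,T]$ and use \eqref{eq:modal2}. The resulting factor $\lambda_j^pe^{M\sqrt{\lambda_j}}$ is absorbed by decreasing $c$.
\end{proof}

\section{Exact costs and examples}\label{sec:sharp}

We now prove the two cost theorems and then compute some cases. Both sides of \eqref{eq:cost} are continuous in $y_0$, so the cost can be computed on solutions with finitely many modes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Z$ from Lemma~\ref{lem:Z}. Part (i) follows from the first assertion of Lemma~\ref{lem:limit}. Assume from now on that $\rho<\infty$.

\step{Step 1. The lower limit and finiteness.}
Let $h=\sum\Phi_j(0,\cdot)w_j\phi_j$ be a nonzero element of $\HH$. For all small $\eps\ne0$, Lemma~\ref{lem:limit} gives a solution $y$ with
\[
By=\sum\Phi_j(\eps,\cdot)w_j\phi_j,\qquad
\eps^\rho Ly(T)=\sum\Psi_j(\eps)w_j\phi_j .
\]
These converge to $h$ and $Rh$. Hence $\liminf|\eps|^\rho C_L\ge\Gamma(\D)$, and $\Gamma(\D)>0$ because $R\ne0$.

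Summing \eqref{eq:weighted} over $j$ shows that $|\eps|^\rho C_L$ is bounded outside $Z$. By \eqref{eq:thin}, the complement of $Z$ accumulates at $0$. Thus $\Gamma$ is finite on every set of positive measure, and so $\Gamma^+(\D)<\infty$.

\step{Step 2. The upper limit.}
Denote the upper limit in \eqref{eq:main} by $\Gamma^*$. Choose nonzero $\eps_k\to0$ outside $Z$, and solutions $y^k=\sum v_j^k\phi_j$ with finitely many modes, such that
\[
\int_\D|By^k|=1,\qquad\norm{\eps_k^\rho Ly^k(T)}_2\to\Gamma^* .
\]
Fix $\tau>t_0$ with $|\D^\tau|>0$. For each $j$, choose an admissible $s_j\in(\tau,T)$. By \eqref{eq:weighted}, the vectors $P_j(s_j)v_j^k(s_j)$ are bounded in $k$. After a diagonal extraction they converge for every $j$. By Lemma~\ref{lem:limit}, $Bv_j^k\to h_j\in\HH_j$ uniformly, and $\eps_k^\rho Lv_j^k(T)\to R_jh_j$.

Again by \eqref{eq:weighted}, there are numbers $\eta_J\to0$, independent of $k$, which bound the contribution of the modes $j>J$ both to $By^k$ in $L^1(\D^\tau)$ and to $\eps_k^\rho Ly^k(T)$ in $L^2(\Omega)$. So $h^J=\sum_{j\le J}h_j\phi_j$ satisfies
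\[
\Gamma^*-\eta_J\le\norm{Rh^J}_2\le\Gamma(\D^\tau)\int_{\D^\tau}|h^J|\le\Gamma(\D^\tau)(1+\eta_J).
\]
Let $J\to\infty$, and then $\tau\downarrow t_0$. This proves (ii).

\step{Step 3. The class \textup{(a)}.}
For an autonomous system, the proofs of Lemma~\ref{lem:minor} and \eqref{eq:modal1} apply on $[0,T+1]$, with the same $q_j,P_j,S_j$. The elements of $\HH_j$ therefore extend to this interval, as uniform limits of outputs. A time translate of an output is an output. Hence $\HH$ is invariant under $h\mapsto h^\eta=h(\cdot,\cdot+\eta)$ for $0<\eta<1$.

We may assume $t_1<T$. Put $t'=(t_0+t_1)/2$. By monotonicity, $|\D_t|>0$ on $(t_0,t_1)$, so $\D^{t'}$ has initial time $t'$. Let $0<\eta<\min\{1,t'-t_0\}$, and let $h\in\HH$ satisfy $\int_{\D^{t_0+\eta}}|h|=1$.

Apply \eqref{eq:weighted}, with $\D^{t'}$ and $\tau=t_1$, to the solutions that approximate $h$ in Step~1. Extend the bound to $[T,T+1]$ by \eqref{eq:modal1} with $s=T$, using $|q_j|\ge\frac12c_0\exp(-\lambda_j^{1/4})$ outside $Z$. Letting $\eps\to0$ outside $Z$, we find
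\begin{equation}\label{eq:limitbound}
\sup_{t_1\le t\le T+1}|h_j(t)|+|R_jh_j|\le Ce^{-c\lambda_j},
\end{equation}
with constants independent of $h$ and $\eta$.

Let $\mathcal W_\eta=(\D+(0,\eta))\setminus\D$. Its measure tends to zero with $\eta$. Up to null sets, $\D+(0,\eta)\subset\D^{t_0+\eta}\cup\mathcal W_\eta$, and monotonicity of the sections gives $\mathcal W_\eta\subset\{t\ge t_1\}$. By \eqref{eq:limitbound} and the Cauchy--Schwarz inequality,
\[
\int_\D|h^\eta|\le1+C|\mathcal W_\eta|^{1/2}.
\]
For fixed $j$, the supremum over $[t_1,T+1]$ is a norm on the finite-dimensional space $\HH_j$. So $h_j$ stays in a bounded set, and $R_jh_j^\eta-R_jh_j\to0$ uniformly in $h$ as $\eta\to0$. Using this for $j\le J$ and \eqref{eq:limitbound} for $j>J$, with $J$ arbitrarily large, we obtain
\[
\norm{Rh}_2\le\norm{Rh^\eta}_2+o(1)\le\Gamma(\D)+o(1),
\]
uniformly in $h$. Thus $\Gamma(\D^{t_0+\eta})\le\Gamma(\D)+o(1)$, and $\Gamma^+(\D)=\Gamma(\D)$.

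\step{Step 4. The classes \textup{(b)} and \textup{(c)}.}
A truncation of $\mathcal E$ of positive measure agrees almost everywhere with $\mathcal E^{\tau'}$, where $\tau'$ is its own initial time. Then $\Gamma^+(\mathcal E^{\tau'})$ is the right limit at $\tau'$ of $\tau\mapsto\Gamma(\mathcal E^\tau)$. This monotone function has at most countably many jumps, which proves (b).

The measurable subsets of $\Omega\times(0,T)$, modulo null sets, form a complete metric space. On it, the real-valued function
\[
\D\longmapsto\inf\Bigl\{\int_\D|h|:h\in\HH,\ \norm{Rh}_2=1\Bigr\}
\]
is an infimum of continuous functions. It is upper semicontinuous, so its points of continuity form a residual set. It equals $1/\Gamma(\D)$ when $|\D|>0$. Since $\D^\tau\to\D$ as $\tau\downarrow t_0$, we have $\Gamma^+(\D)=\Gamma(\D)$ at every continuity point of positive measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
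By the Cayley--Hamilton theorem, $\K A=\mathcal C\K$, where $\mathcal C$ is the Kronecker product of the companion matrix of $A$ with $I_m$. The same reduction is used in \cite{CL}. For any solution $y$, the function $z=\K y$ satisfies $\partial_tz=\mathcal C\Delta z$.

The matrix $\mathcal C$ does not involve $B$, depends continuously on $A$, and has the same spectrum as $A$. The solution $Q$ of $Q\mathcal C+\mathcal C^\top Q=I$ is therefore bounded and positive definite, uniformly on $\mathcal A$. In particular, $\norm{e^{-s\mathcal C}}\le Ce^{-bs}$ for $s\ge0$, with uniform constants.

\step{Step 1. Proof of \eqref{eq:uniform}.}
The modal outputs satisfy $h_j^{(k)}=(-\lambda_j)^kBA^kv_j$. Hence
\[
|\K v_j|\le C[h_j]_n,\qquad[h_j]_{n+1}\le C\lambda_j^n|\K v_j|,
\]
and \eqref{eq:hyp} holds with $N=n$ at all times $s$. By Fubini's theorem, $E=\{s:|\D_s|\ge\sigma/2\}$ has measure at least $\sigma T/(2|\Omega|)$. Proposition~\ref{prop:output} with $\tau=T$ and the heat trace bound give $\norm{\K y(T)}_2\le e^{C/T}\int_\D|By|$. The upper bound follows from \eqref{eq:kappa}.

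For the lower bound, take the one-mode solution with $y(T)=\xi\phi_1$. Then $\norm{Ly(T)}_2=|L\xi|$, while
\[
|By|\le|e^{\lambda_1(T-t)\mathcal C}\K\xi|\,|\phi_1|\le C|\K\xi|\,|\phi_1| .
\]
So $\kappa\le C\,C_L(T,\D)$.

\step{Step 2. Small times.}
By Step~1, we may assume that $0<\kappa<\infty$ and that $T$ is small. Choose $\xi$ with $|\K\xi|=1$ and $|L\xi|=\kappa$. Let $\mathcal B$ have radius $2\varrho$, and let $\mathcal B'$ be the concentric ball of radius $\varrho$. Take $y_0=f\xi$, with a fixed $f\in C_c^\infty(\mathcal B')$ of norm one. Then $\norm{z(T)-z(0)}_2\le CT\norm{\Delta f}_2$. By \eqref{eq:kappa},
\[
\norm{Ly(T)}_2\ge\kappa-\kappa\norm{z(T)-z(0)}_2\ge\kappa/2 .
\]

It remains to use Gaussian decay away from the support, as in the scalar case \cite{Miller04}. We obtain it by the Davies--Gaffney method. Let $\psi=\operatorname{dist}(\cdot,\mathcal B')$ and $\zeta>0$. Integration by parts gives
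\[
\frac d{dt}\int_\Omega e^{2\zeta\psi}z\cdot Qz
\le\int_\Omega e^{2\zeta\psi}\bigl(-|\nabla z|^2+C\zeta|z||\nabla z|\bigr)
\le C\zeta^2\int_\Omega e^{2\zeta\psi}z\cdot Qz .
\]
Thus $\norm{z(t)}_{L^2(\Omega\setminus\mathcal B)}\le Ce^{-\zeta\varrho+C\zeta^2T}$ for $t\le T$. With $\zeta=\varrho/(2CT)$, we get $\int_\D|By|\le Ce^{-c/T}$, and the assertion follows.
\end{proof}

For the family of \cite{Zhu}, the limit problem can be written in terms of the heat equation. Given constant matrices $K$ and $B$, put
\[
\mathcal N_{-1}=\R^n,\qquad\mathcal N_k=\bigcap_{i=0}^k\ker BK^i,\qquad X_k=\mathcal N_{k-1}\cap\mathcal N_k^\perp .
\]

\begin{corollary}\label{cor:pencil}
Let $V=0$ and $A=aI_n+\eps K$, where $a>0$ and $K$ is any constant real matrix. Let $B,L$ be constant and nonzero. Then Theorem~\ref{thm:main} holds with $Z=\emptyset$, and $\rho$ is the infimum of those $r\ge0$ for which the rows of $L$ are combinations of the rows of $B,\dots,BK^r$. If $\rho<\infty$, then
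\begin{equation}\label{eq:pencil}
\Gamma(\D)=\sup\frac{\norm{Lu_\rho(T)}_2}
{\displaystyle\int_\D\Bigl|\sum_{k=0}^{n-1}\frac{(t-T)^k}{k!}BK^k\Delta^ku_k\Bigr|\,dx\,dt}.
\end{equation}
Here the $u_k$ are $X_k$-valued Dirichlet solutions of $\partial_tu=a\Delta u$ with finitely many modes, not all zero. In particular, \eqref{eq:complex} holds for the sets in Theorem~\ref{thm:main}\textup{(iii)}.
\end{corollary}

\begin{proof}
By the binomial formula, $\M_j$ is generated by the rows of $\eps^kBK^k$, $k\ge0$. Comparing coefficients of $\eps^r$ shows that the rows of $\eps^rL$ belong to it exactly when the rows of $L$ are combinations of those of $B,\dots,BK^r$.

Let $\rho<\infty$. The space $\mathcal N_{n-1}$ is invariant under $K$ and is annihilated by $B$ and $L$. Modulo this space, write $v(T)=\sum_{k<n}\eps^{-k}\xi_k$ with $\xi_k\in X_k$. The output is
\[
e^{a\lambda_j(T-t)}Be^{\eps\lambda_j(T-t)K}v(T)
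=e^{a\lambda_j(T-t)}\sum_{k<n}\frac{\lambda_j^k(T-t)^k}{k!}BK^k\xi_k
+O\Bigl(|\eps|\sum_k|\xi_k|\Bigr).
\]
The main term is an injective function of $(\xi_k)$, since $BK^k$ is injective on $X_k$. These main terms therefore make up $\HH_j$. Moreover, $L\xi_k=0$ for $k>\rho$, so $\eps^\rho Lv(T)\to L\xi_\rho$. This gives \eqref{eq:pencil}. For \eqref{eq:complex}, take $B=(1,0)$, $L=I_2$ and $K=J:=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$.
\end{proof}

The following examples show three effects that do not occur for this family. We denote the standard basis vectors by $e_i$.

\begin{example}
Let $V=0$, $B=(1,0,0)$ and
\[
A=aI_3+\begin{pmatrix}0&1&\eps\\0&0&0\\0&\eps&0\end{pmatrix}.
\]
Each $\M_j$ is generated by $(1,0,0)$, $(0,1,\eps)$ and $(0,\eps^2,0)$. The three components therefore have exponents $0$, $2$ and $3$. The full-state exponent exceeds $n-m=2$, although $A$ is affine in $\eps$.
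\end{example}

\begin{example}
Let $V=0$ and $A=\diag(a_1,\dots,a_n)$, with distinct $a_k$ in a fixed compact subset of $(0,\infty)$. Let $B=(b_1,\dots,b_n)$ have nonzero entries. For $L=e_i^\top$, the number $\kappa=|e_i^\top\K^{-1}|$ is the norm of the coefficient vector of the polynomial $b_i^{-1}\prod_{k\ne i}(x-a_k)/(a_i-a_k)$. By Theorem~\ref{thm:uniform}, for fixed $T$ and $\D$, the cost of the $i$th component is comparable to
\[
|b_i|^{-1}\prod_{k\ne i}|a_i-a_k|^{-1},
\]
whatever the relative speeds at which the diffusivities merge.
\end{example}

\begin{example}\label{ex:rotating}
Let $V=0$, $B=(1,0,0)$, $L=I_3$ and $A=aI_3+\eps K(t)$, where
\[
K(t)=\begin{pmatrix}0&-\beta(t)^\top\\\beta(t)&-J\end{pmatrix},
\qquad\beta(t)=\begin{pmatrix}\cos t\\\sin t\end{pmatrix}.
\]
Every frozen matrix $K(t)$ is skew-symmetric and gives the exponent $2$. Put $\zeta=\eps\lambda_j$. The rows that express $(\partial_t+a\lambda_j)^kh$ in terms of $v$, evaluated at $T$, generate $\M_j$. The first three are
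\[
(1,0,0),\qquad(0,\ \zeta\beta^\top),\qquad\bigl(-\zeta^2,\ \zeta(1-\zeta)(J\beta)^\top\bigr),
\]
and all those with $k\ge1$ are divisible by $\eps$. So $\M_j$ is generated by $e_1^\top,\eps e_2^\top,\eps e_3^\top$, and $\rho=1$. Rotating the coupling lowers the exponent.

It also creates resonances. The function $u=e^{a\lambda_jt}v$ solves $u'=-\zeta K(t)u$, whose flow is orthogonal. For $\zeta=1$, one solution is $u=(0,J\beta(t))$, and its first component vanishes. With the same initial value and any $\zeta$, Duhamel's formula gives $|u_1|\le C|\zeta-1|$ on $[0,T]$, while $|v(T)|=e^{-aT\lambda_j}$. For large $j$, it follows that
\[
|\eps|\,C_L(\eps;T,\D)\ge c\lambda_j^{-2}e^{aT\lambda_j}
\qquad\text{whenever }|\eps-1/\lambda_j|\le e^{-2aT\lambda_j}.
\]
Any set $Z$ for which \eqref{eq:main} holds must contain all but finitely many of these intervals. Such a set cannot satisfy \eqref{eq:thin} with $\alpha>1$.
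\end{example}

\section{Null controls of minimal norm}\label{sec:control}

We finish with the dual statement. Let $\Q\subset\Omega\times(0,T)$ be measurable with $|\Q|>0$, and put $\Q^\sharp=\{(x,t):(x,T-t)\in\Q\}$. Consider
\begin{equation}\label{eq:control}
\partial_tz=A^\top\Delta z+V^\top z+\mathbf 1_\Q B^\top u,
\qquad z|_{\partial\Omega}=0,\qquad z(0)=L^\top\xi,
\end{equation}
where $A,V,B$ are evaluated at $(\eps,T-t)$ and $\xi\in L^2(\Omega;\R^{m'})$. Define
\[
\mathfrak N_L(\eps;T,\Q)=\sup_{\norm{\xi}_2\le1}\ \inf\bigl\{\norm{u}_{L^\infty(\Q)}:z(T)=0\bigr\}.
\]
For $L=I_n$, this is the worst-case cost of bounded null controls.

\begin{theorem}
Under \textup{(A)}, we have $\mathfrak N_L(\eps;T,\Q)=C_L(\eps;T,\Q^\sharp)$ for $|\eps|\le\eps_0$. Hence Theorems~\ref{thm:main} and~\ref{thm:uniform} hold for the control cost, under their respective hypotheses, with $\D=\Q^\sharp$. In particular, if the system is autonomous, $V=0$, $\rho<\infty$ and $\Q$ is a cylinder, then
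\[
\lim_{\eps\to0}|\eps|^\rho\,\mathfrak N_L(\eps;T,\Q)=\Gamma(\Q^\sharp)\in(0,\infty).
\]
\end{theorem}

\begin{proof}
We use the standard duality argument, as in \cite[Section~5]{Zhu}. Pairing \eqref{eq:control} with $y(T-t)$, mode by mode, gives
\[
\langle z(T),y_0\rangle=\langle\xi,Ly(T)\rangle+\int_{\Q^\sharp}u(x,T-t)\cdot By(x,t)\,dx\,dt .
\]
If $u$ is a null control for $\xi$, then $|\langle\xi,Ly(T)\rangle|\le\norm{u}_{L^\infty}\int_{\Q^\sharp}|By|$. Thus $C_L\le\mathfrak N_L$.

Conversely, suppose that $C_L<\infty$. The map $By|_{\Q^\sharp}\mapsto-\langle\xi,Ly(T)\rangle$ is a well-defined functional of norm at most $C_L\norm{\xi}_2$ on a subspace of $L^1(\Q^\sharp;\R^m)$. By the Hahn--Banach theorem, it is represented by an $L^\infty$ function with the same bound. The time reflection of this function is a null control. Hence $\mathfrak N_L\le C_L$.
\end{proof}

\end{document}
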